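\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{CSP}{Constraint satisfaction problem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\pl}{\mathrm{pl}}
\newcommand{\He}{\mathrm{He}}

\begin{document}
\title{Sum-of-squares thresholds in the UNSAT phase of the classification problem of structured data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The unsupervised classification problem of structured data asks for a hyperplane through the origin of $\R^n$ that splits none of $p$ random doublets of points. It has no solution once $p$ exceeds a multiple of $n$. In this paper I determine how many doublets the sum-of-squares hierarchy needs in order to prove that there is none. For Gaussian doublets with overlap $\rho$, provided $\pi/\arccos\rho$ is not an integer, the answer is $n^m$ with $m=\lfloor\pi/\arccos\rho\rfloor$. With high probability, a proof of degree $2m+2$ exists for $p\ge Cn^m\log n$, and no proof of any fixed degree exists for $p\le n^{m-\delta}$. The exponent thus jumps at each of the overlaps $\cos(\pi/m)$. This is a case of a general theorem on perceptrons whose Gaussian gap vectors are confined to an open set. For symmetric sets, outside a borderline case, the exponent is fixed by the number of Gaussian moments that a density on the set can reproduce. In the problem with a margin, the jumps occur at zeros of Hermite polynomials. The lower bound follows from one operator inequality and uses no graph matrices.
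\end{abstract}

\tableofcontents

\section{Introduction}
\label{sec:intro}

When the inputs of a classifier come in groups that must share a label, the data constrain the classifier before any label is seen. A separating hyperplane is \emph{admissible} only if it cuts no group. The simplest model consists of $p$ random doublets of points in $\R^n$ with overlap $\rho$. Its admissible dichotomies were studied in~\cite{RCG}. It was then observed in~\cite{RPG,PREG} that they disappear altogether at a load $p/n=\alpha_*(\rho)$, beyond the storage capacity.

Pastore~\cite{Pastore} analysed this \emph{unsupervised} constraint satisfaction problem (uCSP) with replicas, together with its supervised counterpart. He stressed that the supervised problem is convex, whereas the uCSP has quadratic constraints and is hard in the worst case, and he discussed what replica symmetry breaking suggests about typical instances. For the variant with a margin, worst-case results are in~\cite{Karnin}. For non-convex perceptrons with $p$ proportional to $n$, there is now rigorous work on the free energy~\cite{OpenAI} and on algorithmic thresholds~\cite{HSS}.

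In this paper I study the typical complexity of the other side of the transition. In the supervised problem, linear programming duality provides a short proof of unsatisfiability as soon as there are no solutions. In the uCSP, how many doublets are needed before one can \emph{prove} that no admissible hyperplane exists? This is the question one faces when trying to exclude that a dataset hides a linear classification. The natural proof system is the sum-of-squares (SoS) hierarchy~\cite{Lasserre,Parrilo}, whose proofs of fixed degree are the solutions of semidefinite programs of polynomial size.

For Gaussian doublets the answer is a staircase:
\begin{center}
\begin{tabular}{c|ccccc}
$\rho\in$ & $(-1,0)$ & $(0,\frac12)$ & $(\frac12,\frac1{\sqrt2})$ & $\cdots$ & $(\cos\frac\pi m,\cos\frac\pi{m+1})$\\[3pt]\hline
\rule{0pt}{12pt}doublets needed & $n^{1+o(1)}$ & $n^{2+o(1)}$ & $n^{3+o(1)}$ & $\cdots$ & $n^{m+o(1)}$
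\end{tabular}
\end{center}
The lower bounds hold for every fixed degree, even if the weights are required to be binary. At the endpoints $\rho=\cos(\pi/m)$, which include $\rho=0$, I only show that the exponent lies between those of the two adjacent intervals.

The staircase comes from a general result. For sparse Boolean CSPs, the number of random constraints needed by SoS is governed by the largest degree of independence of a distribution supported on the satisfying assignments of the predicate~\cite{AOW,RRS,KMOW}. I prove an analogous statement for dense, continuous CSPs of perceptron type, with Gaussian moments in the role of independence. The lower bound holds for every open constraint set. The upper bound matches it for symmetric sets, such as those of multiplets and of the margin problem, outside a borderline case.

The main difficulty is the lower bound, for which two earlier works are closest.
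\begin{itemize}
\item Ghosh, Jeronimo, Jones, Potechin and Rajendran~\cite{GJJPR} treat the equality constraints $(W\cdot x^\mu)^2=1$. They reach polynomially large degree, with $p\le n^{3/2-\delta}$, and conjecture that the right exponent is $2$.
\item Diakonikolas, Karmalkar, Pang and Potechin~\cite{DKPP} obtain the exponent predicted by moment matching, at slowly growing degree. Their constraints are \emph{averaged} over the sample: they prescribe the empirical moments of a one-dimensional projection.
\end{itemize}
Here each pattern carries its own hard constraint on a multidimensional gap, and proofs may multiply constraints together. To my knowledge, the sharp exponent was not known in this setting.

Like those works, I use the pseudo-calibration of~\cite{BHKKMP}, applied to a quiet planting~\cite{KZ,FPV} that matches Gaussian moments~\cite{DKS}. The proof of positivity is different. Instead of expanding in graph matrices, I show that in a suitably weighted norm the change of basis between planted and random data is close to the identity. This gives two-sided bounds for test vectors that depend on the data through low-degree polynomials. A general lemma then turns these bounds into positivity for almost every dataset. Triangular changes of basis appear in the low-degree analysis of~\cite{SW}, and a different link between SoS and low-degree matrices is in~\cite{HKPRSS}. The upper bound adapts known ideas: spectral certificates for Gaussian moments~\cite{BBHKSZ}, and their lifts to symmetric tensor powers~\cite{WEM,Hastings}.

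The paper is organized as follows. Sec.~\ref{sec:results} defines the problem and states the theorems. Secs.~\ref{sec:planted} and~\ref{sec:positivity} prove the lower bound. Sec.~\ref{sec:doublets} computes the exponent for doublets, and Sec.~\ref{sec:margin} does the same for the margin problem. Sec.~\ref{sec:end} discusses what remains open. One norm comparison and the construction of the certificate are in the appendices.

\section{Certificates for the unsupervised classification of structured data}
\label{sec:results}

Fix $k\ge1$ and let $X^1,\dots,X^p$ be independent $k\times n$ matrices of standard Gaussian entries. For a unit vector $W\in\R^n$, the \emph{gap} $z^\mu=X^\mu W$ has the standard Gaussian law $\gamma$ on $\R^k$. Let $\A\subset\R^k$ be a fixed nonempty open set.

\begin{CSP}
Given $X^1,\dots,X^p$, find a unit vector $W$ such that $z^\mu\in\A$ for all $\mu$.
\end{CSP}

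A Gaussian multiplet with correlation matrix $\mathcal R$ consists of the rows of $\mathcal R^{1/2}X^\mu$. Its uCSP corresponds to the set $\A$ on which all entries of $\mathcal R^{1/2}z$ have the same sign. For doublets I write $\rho=\cos\theta$, with $0<\theta<\pi$, and take the two points to be $\xi,\bar\xi=\cos\frac\theta2\,X_1\pm\sin\frac\theta2\,X_2$, where $X_1,X_2$ are the rows of $X$. The constraint is then
\begin{equation}
(W\cdot\xi)(W\cdot\bar\xi)=g_\rho(z):=\tfrac12(z_1^2-z_2^2)+\tfrac\rho2|z|^2>0 .
\label{eq:grho}
\end{equation}

In general, fix a finite list of non-constant polynomials $g_i$ on $\R^k$, each nonnegative on $\A$. I call the polynomials $g_i(z^\mu)$, seen as functions of $W$, the \emph{constraints}. A \emph{refutation of degree $D$} is an identity
\begin{equation}
\sum_G G(W)\,\sigma_G(W)=-1\qquad\text{for all }|W|=1 .
\label{eq:refutation}
\end{equation}
Here $G$ runs over products of constraints, the empty product included, each $\sigma_G$ is a sum of squares of polynomials, and each term has degree at most $D$. Such an identity proves that the CSP has no solution. Its existence is a semidefinite feasibility problem of size $(np)^{O(D)}$.

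Let $\mathcal C=\{\pm n^{-1/2}\}^n$, a subset of the unit sphere. A \emph{density} will always mean a probability density with respect to $\gamma$. I say that a density $\varphi$ is \emph{$t$-quiet} if $\E_\gamma[\varphi u]=\E_\gamma[u]$ for every polynomial $u$ of degree less than $t$.

\begin{theorem}[Lower bound]
\label{thm:lower}
Suppose that some bounded $t$-quiet density vanishes outside $\A$. Fix $\delta>0$ and $D\ge1$, and let $p\le n^{t/2-\delta}$. With probability $1-o(1)$ there is a linear functional $\pE$ on the functions on $\mathcal C$ such that
\[
\pE[G f^2]>0
\]
for every product $G$ of at most $D$ constraints and every nonzero multilinear polynomial $f$ of degree at most $D$. In particular there is no refutation of degree $D$, even if~\eqref{eq:refutation} is only required to hold on $\mathcal C$.
\end{theorem}

\begin{theorem}[Upper bound]
\label{thm:upper}
Let $g$ be a polynomial of degree at most $2m$, $m\ge1$, with $\E_\gamma g<0$. There are $c,C>0$ such that, for $n$ large, the following holds with probability at least $1-1/n$. If $1\le\ell\le cn$ is an integer and
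\begin{equation}
p\ge C\,\frac{n^m}{\ell^{\,m-1}}\log\frac{en}{\ell},
\label{eq:tradeoff}
\end{equation}
then the constraints $g(z^\mu)\ge0$ have a refutation of degree $2\ell+2m$, in which each term contains at most one constraint.
\end{theorem}

The choice $\ell=1$ gives a refutation of fixed degree from $Cn^m\log n$ patterns. The choice $\ell=\lfloor cn\rfloor$ shows that the problem is already unsatisfiable with $O(n)$ patterns. The proof is in App.~\ref{app:upper}.

The hypotheses of the two theorems are dual to each other. Let $t(\A)$ be the least degree of a nonzero polynomial $g$ with $g\ge0$ on $\A$ and $\E_\gamma g\le0$. I call $\A$ \emph{non-critical} if some such $g$ of degree $t(\A)$ has $\E_\gamma g<0$.

\begin{lemma}
\label{lem:dual}
If $t\le t(\A)$, some bounded $t$-quiet density vanishes outside $\A$. If $\A=-\A$ and $t(\A)$ is finite, then $t(\A)$ is even.
\end{lemma}

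\begin{proof}
Consider the bounded functions $\varphi\ge0$ that vanish outside $\A$. Their vectors of moments of degree less than $t$ form a convex cone in a finite-dimensional space. If the Gaussian moment vector were not in this cone, a nonzero linear functional would be nonnegative on the cone and nonpositive at that vector. This functional is a polynomial of degree less than $t$, nonnegative on $\A$, with nonpositive mean, contradicting $t\le t(\A)$.

For the second claim, let $g$ attain $t(\A)$. Its even part is nonnegative on $\A$ and has the same mean. The even part is also nonzero, because an odd $g$ would vanish on the open set $\A$. By minimality it has degree $t(\A)$.
\end{proof}

\begin{corollary}
\label{cor:general}
Let $\A=-\A$ be non-critical, with $t(\A)=2m$ finite. Whatever the finite list of constraints, for $p\le n^{m-\delta}$ there is no refutation of any fixed degree, with probability $1-o(1)$. For a suitable list, and $p\ge Cn^m\log n$, there is a refutation of degree $2m+2$, with probability $1-o(1)$.
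\end{corollary}

For doublets the exponent is explicit, and the original constraint~\eqref{eq:grho} is enough.

\begin{theorem}[Doublets]
\label{thm:doublets}
Consider Gaussian doublets with overlap $\rho=\cos\theta$ and the constraints $g_\rho(z^\mu)$. Let $m\ge1$ be an integer. Each of the following holds with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] If $m\theta<\pi$ and $p\le n^{m-\delta}$, there is no refutation of any given fixed degree.
\item[(b)] If $(m+1)\theta>\pi$, $1\le\ell\le cn$ and~\eqref{eq:tradeoff} holds, there is a refutation of degree $2\ell+2m$.
\end{enumerate}
If $\pi/\theta$ is not an integer, both statements apply with $m=\lfloor\pi/\theta\rfloor$.
\end{theorem}

\section{Planted ensembles and the weighted norm}
\label{sec:planted}

In this section and the next, the data of Theorem~\ref{thm:lower} are fixed, including the quiet density $\varphi$. The constants $c$, $C$ and $O(1)$ depend only on these data. A polynomial has \emph{low degree} if its degree is at most $d=(\log n)^K$ for some fixed $K$. Every statement about low-degree polynomials holds for each $K$ and all $n\ge n_0(K)$, with constants independent of $K$.

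Let $W$ be uniform on $\mathcal C$ and independent of $X=(X^\mu)_\mu$. The symbols $\E$ and $\|\cdot\|$ denote the expectation and the $L^2$ norm under this \emph{null} law. With $\chi_A=\prod_{i\in A}(\sqrt n\,W_i)$, a function of $(W,X)$ is written as
\[
f=\sum_Af_A(X)\chi_A=\sum_jf_j ,
\]
where $f_j$, the part at \emph{level} $j$, collects the terms with $|A|=j$. I define
\begin{equation}
\|f\|_*^2=\sum_jn^{j/2}\|f_j\|^2\ \ge\ \|f\|^2 .
\end{equation}
Let $\V$ be the span of the functions $u(X)\chi_A$ with $u$ a polynomial and $\deg u+|A|\le d$.

\subsection{The basic inequality}

For fixed $W$, write $X^\mu=z^\mu W^{T}+X^\mu_\perp$. In these coordinates the derivative with respect to a gap variable is
\[
\nabla_{\mu a}=\frac{\partial}{\partial z^\mu_a}=\sum_iW_i\frac{\partial}{\partial X^\mu_{ai}} .
\]
These operators commute. They preserve $\V$, because they lower the degree in $X$ by one and raise the level by at most one.

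\begin{lemma}
\label{lem:key}
Let $\omega=2d\,n^{-1/4}$. For $f\in\V$,
\[
\sum_{\mu,a}\|\nabla_{\mu a}f\|_*^2\le\omega^2\|f\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $u_1,\dots,u_n$ be at level $j$. Then $\sum_iW_iu_i$ has components only at levels $j-1$ and $j+1$. Since $|W|=1$, the first has squared norm at most $\sum_i\|u_i\|^2$. In the second, the coefficient of $\chi_B$ is $n^{-1/2}\sum_{i\in B}(u_i)_{B\setminus\{i\}}$, so its squared norm is at most $\frac{j+1}n\sum_i\|u_i\|^2$.

Apply this to $u_i=\partial f_j/\partial X^\mu_{ai}$, which vanishes unless $j+1\le d$. The Hermite expansion gives $\sum_{\mu,a,i}\|\partial f_j/\partial X^\mu_{ai}\|^2\le d\|f_j\|^2$. Lowering the level multiplies the weight by $n^{-1/2}$, and raising it multiplies the weight by $n^{1/2}$. Hence, summed over $\mu$ and $a$, the lowering parts have squared $*$-norm at most $d\,n^{-1/2}\|f\|_*^2$, and the raising parts at most $d^2n^{-1/2}\|f\|_*^2$. The triangle inequality concludes the proof.
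\end{proof}

The weight $n^{j/2}$ is the one that makes the two parts equally small. For a multi-index $\bm\beta=(\beta_1,\dots,\beta_p)$ with $\beta_\mu\in\mathbb N^k$, let $\nabla^{\bm\beta}$ be the corresponding product of derivatives. Iterating the lemma gives
\begin{equation}
\sum_{|\bm\beta|=r}\|\nabla^{\bm\beta}f\|_*^2\le\omega^{2r}\|f\|_*^2 .
\label{eq:iterated}
\end{equation}

\subsection{The change of basis}

A \emph{planted ensemble} is a law of $(W,X)$ with density $\prod_\mu\varphi_\mu(z^\mu)$ relative to the null law. I require the densities $\varphi_\mu$ to belong to a fixed finite subset of $L^2(\gamma)$, and all but at most $D$ of them to equal $\varphi$. The exceptional ones will absorb the products of constraints. I write $\E_\pl$ and $\|\cdot\|_\pl$ for the planted expectation and norm. All the estimates below are uniform over such ensembles.

Expand $\varphi_\mu=\sum_\beta c_{\mu\beta}\He_\beta$ in Hermite polynomials, normalized by $\E_\gamma\He_\beta^2=\beta!$. Define
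\begin{equation}
T=\prod_\mu\Bigl(\sum_\beta c_{\mu\beta}\nabla_\mu^\beta\Bigr)=\sum_{r\ge0}T_r ,
\end{equation}
where $T_r$ collects the terms of order $r$, and $T_0=I$. On polynomials the sums are finite. Gaussian integration by parts gives $\E_\gamma[\partial^\beta u]=\E_\gamma[u\,\He_\beta]$. Therefore
\begin{equation}
\E_\pl f=\E[Tf]\qquad(f\in\V).
\label{eq:Tmean}
\end{equation}

\begin{lemma}
\label{lem:T}
Let $\varepsilon=p^{1/(2t)}\omega$, so that $\varepsilon\le2d\,n^{-\delta/(2t)}$. For $f\in\V$,
\[
\|T_rf\|_*\le C\varepsilon^r\|f\|_* .
\]
In particular $T=I+o(1)$ on $\V$, in the operator norm induced by $\|\cdot\|_*$.
\end{lemma}

\begin{proof}
Write $T_r=\sum_{|\bm\beta|=r}c_{\bm\beta}\nabla^{\bm\beta}$, with $c_{\bm\beta}=\prod_\mu c_{\mu\beta_\mu}$. We have $\sum_\beta c_{\mu\beta}^2\le\E_\gamma\varphi_\mu^2\le C$. If $\varphi_\mu=\varphi$, then $c_{\mu\beta}=0$ for $0<|\beta|<t$. With $y=p^{-1/t}\le1$, it follows that
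\[
y^r\sum_{|\bm\beta|=r}c_{\bm\beta}^2\le\prod_\mu\sum_\beta c_{\mu\beta}^2y^{|\beta|}\le(1+Cy^t)^p\,C^D=O(1).
\]
Now use the Cauchy--Schwarz inequality and~\eqref{eq:iterated}.
\end{proof}

This is the only point at which the number of patterns is compared with $n^{t/2}$.

Suppose that $f\in\V$ has only levels $\le j$, and let $F=Tf$. By Lemma~\ref{lem:T}, both $F$ and its projection on the levels $\le j$ have $*$-norm $(1+o(1))\|f\|_*$. That projection has $*$-norm at most $n^{j/4}\|F\|$. Hence
\begin{equation}
\max\bigl(\|f\|_*,\|F\|_*\bigr)\le2n^{j/4}\|F\| .
\label{eq:dominate}
\end{equation}

The operator $T$ converts the planted norm into the null one, up to constants.

\begin{lemma}
\label{lem:compare}
If $f\in\V$ has only levels $\le D$, then $c\|Tf\|\le\|f\|_\pl\le C\|Tf\|$.
\end{lemma}

The reason is that, by~\eqref{eq:iterated} and~\eqref{eq:dominate}, $Tf$ is close to a polynomial of degree $D$ in the gaps, and on such polynomials the comparison is a finite-dimensional problem. The details are in App.~\ref{app:compare}.

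\begin{proposition}
\label{prop:schur}
Let $0\le j\le D$.
\begin{enumerate}
\item[(i)] If $f\in\V$ has only levels $\le j$, then $\|f\|_\pl\ge c\,n^{-j/4}\|f\|_*$.
\item[(ii)] For every $u\in\V$ at level $j$ there is $f\in\V$, with only levels $\le j$ and with $f_j=u$, such that $\|f\|_\pl\le C\|u\|$ and $\|f\|_*\le2n^{j/4}\|u\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (i) follows from~\eqref{eq:dominate} and Lemma~\ref{lem:compare}.

For (ii), let $\Pi$ be the projection of $\V$ on the levels $<j$. On the range of $\Pi$ the operator $\Pi T$ is $I+o(1)$, hence invertible. Moreover $\Pi Tu=\Pi(T-I)u$ has $*$-norm $o(\|u\|_*)$. So there is $v=\Pi v$ with $\Pi T(u+v)=0$ and $\|v\|_*=o(\|u\|_*)$. Put $f=u+v$. Since $Tf$ has only levels $\ge j$,
\[
\|Tf\|\le n^{-j/4}\|Tf\|_*\le2\|u\| ,
\]
and Lemma~\ref{lem:compare} applies.
\end{proof}

\section{Positivity of the pseudo-expectation}
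\label{sec:positivity}

I will use Gaussian hypercontractivity~\cite{Janson}: a polynomial $u$ of degree at most $r$ satisfies $\|u\|_{L^s}\le(s-1)^{r/2}\|u\|$ for $s\ge2$. If $v$ has degree at most $d$, H\"older's inequality with exponents $2d+2$ and $2+2/d$ then gives
\begin{equation}
\|uv\|\le3(2d+1)^{r/2}\|u\|\,\|v\| .
\label{eq:product}
\end{equation}

\subsection{From low-degree test vectors to positive matrices}

I identify $f=\sum_{|A|\le D}f_A(X)\chi_A$ with the random vector $(f_A(X))_A$, and write $\langle f,f'\rangle=\E[f^Tf']$. A random matrix $M(X)$ can be positive against all low-degree vectors without being positive itself, because its negative eigenvectors need not be close to low-degree polynomials. The next lemma shows that two-sided bounds, level by level, exclude this.

\begin{lemma}
\label{lem:transfer}
Let $M(X)$ be a symmetric matrix indexed by the sets with $|A|\le D$. Suppose that its entries are polynomials of degree $O(1)$ and norm $n^{O(1)}$, and that for every $j\le D$:
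\begin{enumerate}
\item[(i)] $\langle f,Mf\rangle\ge c\|f_j\|^2$ for every low-degree $f$ with only levels $\le j$;
\item[(ii)] for every low-degree $u$ at level $j$ there is a low-degree $f$, with only levels $\le j$ and with $f_j=u$, such that $\langle f,Mf\rangle\le C\|u\|^2$.
\end{enumerate}
Then $M(X)$ is positive definite with probability at least $1-\exp(-c'\log^2n)$.
\end{lemma}

\begin{proof}
In this proof, the norm of a low-degree matrix is its norm as a multiplication operator on low-degree vectors. This norm is submultiplicative and invariant under transposition. By~\eqref{eq:product}, $M$ has norm $n^{O(1)}$. Let $M_j$ be the restriction of $M$ to the levels $\le j$.

I claim that for each $j\le D$ there is a low-degree matrix $R$, of norm $n^{O(1)}$ and block upper triangular with identity diagonal blocks, such that $S=R^TM_jR$ satisfies
\begin{equation}
c_j\|v\|^2\le\langle v,Sv\rangle\le C_j\|v\|^2\qquad\text{for all low-degree }v,
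\label{eq:induction}
\end{equation}
with constants $0<c_j<C_j$. For $j=0$, take $R=1$.

Assume~\eqref{eq:induction}, and put $N=I-S/C_j$ and $\vartheta=1-c_j/C_j<1$. On low-degree vectors the form $\langle v,Nv\rangle$ lies between $0$ and $\vartheta\|v\|^2$. Since $Nv$ has low degree too, the Cauchy--Schwarz inequality for this form gives $\|Nv\|\le\vartheta\|v\|$. With $r=\lceil\log^2n\rceil$, we obtain
\begin{equation}
\|N^rv\|\le\vartheta^r\|v\| .
\label{eq:power}
\end{equation}
The matrix $H=C_j^{-1}\sum_{s<r}N^s$ has low degree and norm at most $1/c_j$, and $SH=I-N^r$.

If $j<D$, let $B$ be the block of $M$ with rows at levels $\le j$ and columns at level $j+1$. Set
\[
R'=\begin{pmatrix}R&-RHR^TB\\0&I\end{pmatrix},\qquad
S'=R'^TM_{j+1}R'=\begin{pmatrix}S&N^rR^TB\\ B^TRN^r&Q\end{pmatrix},
\]
where the last equality defines $Q$. The matrix $R'$ has low degree and norm $n^{O(1)}$. The off-diagonal blocks of $S'$ have norm at most $\vartheta^rn^{O(1)}=o(1)$.

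It remains to bound $Q$. Let $u$ be a low-degree vector at level $j+1$. Hypothesis (i), applied to $R'(0,u)$, gives $\langle u,Qu\rangle\ge c\|u\|^2$. Next let $f$ be given by hypothesis (ii). Since $(R'-I)^{D+1}=0$, the inverse of $R'$ has low degree, so $f=R'(v,u)$ for a low-degree $v$. Then
\[
C\|u\|^2\ge\langle f,Mf\rangle\ge c_j\|v\|^2-o(1)\|v\|\|u\|+\langle u,Qu\rangle\ge\langle u,Qu\rangle-o(1)\|u\|^2 .
\]
Thus $S'$ satisfies~\eqref{eq:induction} with new constants, and the claim follows by induction.

Finally take $j=D$ and apply~\eqref{eq:power} to the constant basis vectors. This gives $\E\operatorname{Tr}N^{2r}\le n^{O(1)}\vartheta^{2r}$. If $S(X)$ is not positive definite, then $N(X)$ has an eigenvalue $\ge1$, so $\operatorname{Tr}N^{2r}\ge1$. Markov's inequality bounds the probability of this event. As $R(X)$ is always invertible, $M(X)$ is positive definite whenever $S(X)$ is.
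\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Consider first the planted ensemble in which every $\varphi_\mu$ equals $\varphi$. Put
\[
L_A(X)=\E_W\Bigl[\chi_A\prod_\mu\varphi(z^\mu)\Bigr],
\]
and let $L_{A,r}$ be its component of Hermite degree $r$. Let $u(X)$ be any polynomial of pure Hermite degree $r$. Since $T_s$ lowers the Hermite degree by exactly $s$, Eq.~\eqref{eq:Tmean} gives
\[
\E[L_{A,r}\,u]=\E_\pl[u\chi_A]=\E[T_r(u\chi_A)] .
\]
By Lemma~\ref{lem:T}, for $r+|A|\le d$,
\begin{equation}
\|L_{A,r}\|\le Cn^{|A|/4}\varepsilon^r .
\label{eq:tail}
\end{equation}
Following~\cite{BHKKMP}, I define $\pE\chi_A=\sum_{r\le r_0}L_{A,r}(X)$, for a constant $r_0$ to be chosen.

Let $G$ be a product of at most $D$ constraints, and let $M^G$ be the matrix with entries $\pE[G\chi_B\chi_{B'}]$, for $|B|,|B'|\le D$. We must show that all these matrices are positive definite. In the expansion $G=\sum_AG_A(X)\chi_A$, only sets of size $O(1)$ occur, and the $G_A$ have degree and norm $O(1)$. By~\eqref{eq:tail} and~\eqref{eq:product}, the entries of $M^G$ are polynomials of degree $O(1)$ and norm $n^{O(1)}$.

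For a vector $f$ of degree at most $d$,
\[
\E_\pl[Gf^2]-\langle f,M^Gf\rangle=\sum_{A,B,B'}\ \sum_{r_0<r\le2d+O(1)}\E\bigl[L_{A\triangle B\triangle B',\,r}\,G_Af_Bf_{B'}\bigr].
\]
Bound each term by $\|L_{A\triangle B\triangle B',r}\,f_B\|\,\|G_Af_{B'}\|$, and use~\eqref{eq:product} together with~\eqref{eq:tail}, the latter with $3d$ in place of $d$. The difference is at most
\[
n^{O(1)}\sum_{r>r_0}\bigl(n^{-\delta/(2t)+o(1)}\bigr)^r\,\|f\|^2 ,
\]
where the exponent $O(1)$ does not depend on $r_0$. I fix $r_0$ so large that
\begin{equation}
\bigl|\E_\pl[Gf^2]-\langle f,M^Gf\rangle\bigr|\le n^{-D}\|f\|^2 .
\label{eq:error}
\end{equation}

Now write $G=\prod_\mu G_\mu(z^\mu)$, where at most $D$ factors differ from $1$. Each $G_\mu$ is positive almost everywhere on $\A$, and $\varphi$ vanishes outside $\A$. Hence the functions $\varphi_\mu=\varphi G_\mu/\E_\gamma[\varphi G_\mu]$ are densities. They range over a fixed finite subset of $L^2(\gamma)$, so they define a planted ensemble. The quantity $\E_\pl[Gf^2]$ in~\eqref{eq:error} is the squared norm of $f$ in this ensemble, times a positive constant taken from a finite set.

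Apply Proposition~\ref{prop:schur} to this ensemble. If $f$ has only levels $\le j$, part (i) and~\eqref{eq:error} give
\[
\langle f,M^Gf\rangle\ge\bigl(cn^{-j/2}-n^{-D}\bigr)\|f\|_*^2\ge\tfrac c2\|f_j\|^2 .
\]
For the vector $f$ of part (ii), they give
\[
\langle f,M^Gf\rangle\le\bigl(C+4n^{j/2-D}\bigr)\|u\|^2 .
\]
So $M^G$ satisfies the hypotheses of Lemma~\ref{lem:transfer}, uniformly in $G$. There are $n^{O(1)}$ products $G$, and a union bound shows that all the $M^G$ are positive definite with probability $1-o(1)$. Applying $\pE$ to an identity~\eqref{eq:refutation} of degree $D$ would then give $0\le-\pE1<0$. \qed

\section{Doublets: the staircase of exponents}
\label{sec:doublets}

I now prove Theorem~\ref{thm:doublets}. Write $w=z_2+iz_1=|z|e^{i\phi}$, so that
\[
g_\rho(z)=\tfrac12|z|^2(\cos\theta-\cos2\phi).
\]
A doublet is cut when its gap lies in the double wedge $|\phi|\le\theta/2\pmod\pi$. This has probability $\theta/\pi$.

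\subsection{A quiet teacher}

Suppose that $m\theta<\pi$. Remove from the plane the double wedge and its rotations by the multiples of $\pi/m$. What remains is an open cone of Gaussian measure $1-m\theta/\pi>0$. Let $\varphi$ be its normalized indicator.

The polynomials of degree less than $2m$ are spanned by functions $|z|^ae^{ib\phi}$ with $|b|\le a<2m$. The density $\varphi$ is invariant under rotation by $\pi/m$, so these functions have mean zero unless $b=0$. The law of $|z|$ is unchanged by $\varphi$. Hence $\varphi$ is $2m$-quiet, and Theorem~\ref{thm:lower} gives part (a).

This construction has a simple reading. In~\cite{Pastore} it is proposed to plant a teacher by discarding the doublets that it cuts. Doing only that alters the covariance of the data. The teacher above also discards the doublets in $m-1$ harmless double wedges, and keeps a positive fraction of the dataset. By~\eqref{eq:tail} with $A=\emptyset$, for $p\le n^{m-\delta}$ it shifts the mean of any low-degree statistic by a vanishing fraction of its null standard deviation.

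\subsection{The certificate}

Suppose that $(m+1)\theta>\pi$. Let $v_j=\sin\frac{j\pi}{m+1}$, the coefficients in Fej\'er's extremal problem for nonnegative trigonometric polynomials, and put
\[
s(z)=\sum_{j=1}^mv_j\,w^{j-1}\bar w^{\,m-j} .
\]
This polynomial has degree $m-1$, and it is real because $v_j=v_{m+1-j}$. Moreover $s^2=|z|^{2m-2}\bigl|\sum_jv_je^{2ij\phi}\bigr|^2$. We have $v_0=v_{m+1}=0$ and $v_{j-1}+v_{j+1}=2v_j\cos\frac\pi{m+1}$. Averaging over $\phi$ therefore gives
\[
\E_\gamma[g_\rho s^2]=\tfrac12\,\E_\gamma|z|^{2m}\,\Bigl(\cos\theta-\cos\frac\pi{m+1}\Bigr)\sum_jv_j^2<0 .
\]
Apply Theorem~\ref{thm:upper} to $g=g_\rho s^2$, and absorb $s^2$ into the sums of squares. This proves part (b). \qed

\subsection{Doublets with fixed overlap}

Theorem~\ref{thm:doublets} also holds for uniformly random doublets on the sphere with overlap exactly $\rho$, the ensemble of~\cite{RCG}. These are obtained by replacing $X$ with $\Sigma^{-1/2}X$, where $\Sigma=XX^T/n$. One may assume that $p$ is polynomial in $n$, by discarding doublets in part (b). Then, for any fixed $\eta>0$, with probability $1-o(1)$ all the doublets satisfy
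\[
g_{\rho-\eta}(z)\le g_\rho(\Sigma^{-1/2}z)\le g_{\rho+\eta}(z)\qquad\text{for all }z .
\]
The differences are nonnegative quadratic forms, hence sums of squares. So a Gaussian refutation at $\rho+\eta$ gives a spherical one at $\rho$, and a spherical one at $\rho$ gives a Gaussian one at $\rho-\eta$, without change of degree. The hypotheses of (a) and (b) are open conditions on $\rho$, so it is enough to take $\eta$ small.

\section{Analogy and difference with the margin problem}
\label{sec:margin}

The unsupervised problem with margin $\kappa>0$, also studied in~\cite{PREG,Pastore}, has $k=1$ and the constraint $z^2-\kappa^2>0$. Let $x_j$ be the smallest positive zero of $\He_{2j}$, and let $x_0=\infty$. Thus $x_1=1$ and $x_2=(3-\sqrt6)^{1/2}\approx0.742$.

\begin{theorem}
Suppose that $x_j<\kappa<x_{j-1}$, and let $m=2j-1$. For the constraints $(z^\mu)^2-\kappa^2$, each of the following holds with probability $1-o(1)$. If $p\le n^{m-\delta}$, there is no refutation of any given fixed degree. If $p\ge Cn^m\log n$, there is one of degree $2m+2$.
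\end{theorem}

\begin{proof}
I use Gauss quadrature~\cite{Szego}. For a polynomial of degree less than $2N$, the Gaussian mean is a weighted average of the values at the zeros of $\He_N$, with fixed positive weights.

For the upper bound, let $s=\He_{2j}(z)/(z^2-x_j^2)$ and $g=(z^2-\kappa^2)s^2$. This polynomial has degree $4j-2=2m$. It vanishes at all zeros of $\He_{2j}$ except $\pm x_j$, where it is negative. Hence $\E_\gamma g<0$, and Theorem~\ref{thm:upper} applies.

For the lower bound, by Lemma~\ref{lem:dual} it suffices to show $t(\A)\ge2m$. Let $g\ne0$ be nonnegative on $\A=\{|z|>\kappa\}$ and have degree less than $4j-2$. Its behaviour at infinity forces its degree to be even, hence at most $4j-4$. If $j=1$, then $g$ is a positive constant. If $j\ge2$, write $g=a\He_{2j-2}^2+g_1$ with $a\ge0$ and $\deg g_1<4j-4$. All zeros of $\He_{2j-2}$ lie in $\A$, and $g_1=g$ there. Quadrature gives $\E_\gamma g_1\ge0$, so $\E_\gamma g\ge0$. Equality would require $a=0$ and a double zero of $g$ at each of the $2j-2$ nodes, which is impossible for a nonzero polynomial of degree less than $4j-4$. Hence $\E_\gamma g>0$.
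\end{proof}

Both problems therefore have infinitely many jumps, but the two staircases differ. With a margin only odd exponents occur: as $\kappa$ decreases through $1$, the threshold passes directly from $n$ to $n^3$. Moreover $x_j\sim\pi/(2\sqrt{2j})$~\cite{Szego}, so $m\sim\pi^2/(4\kappa^2)$ for small $\kappa$. The exponent is thus quadratic in the inverse of the probability that a random hyperplane violates a constraint. For doublets it is just the integer part of that inverse. In~\cite{Pastore} the two problems were found to approach their trivial limits differently, and this is another difference between them.

\section{Discussion and outlooks}
\label{sec:end}

In this paper I located, at the level of exponents, the number of Gaussian patterns at which SoS proofs of fixed degree start to certify that no admissible hyperplane exists. For every positive overlap the problem becomes unsatisfiable with $O(n)$ doublets, but such proofs need at least $n^{2-o(1)}$. The exponent diverges as $\rho\to1$. The replica curves of~\cite{Pastore} are smooth in $\rho$ and show no trace of its jumps.

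Several cases are not covered.
\begin{itemize}
\item At $\rho=\cos(\pi/m)$, the exponent is only shown to lie between $m-1$ and $m$. There the quiet measure concentrates on $m$ lines, and the lower bound of Lemma~\ref{lem:compare} degenerates.
\item For the same reason, equality constraints are excluded. Theorem~\ref{thm:lower} gives the exponent $2$ conjectured in~\cite{GJJPR} for the relaxed constraints $|z^2-1|<\eta$, at any fixed $\eta>0$ and fixed degree, but not for $\eta=0$.
\item For sets that are not symmetric, such as the half-line of the perceptron with negative margin, Theorem~\ref{thm:lower} still applies. When $t(\A)$ is odd, I have not proved a matching upper bound.
\item I have not treated patterns on the hypercube, which is the ensemble used in~\cite{Pastore}.
\end{itemize}

The lower bound concerns SoS proofs of fixed degree, and not arbitrary algorithms. I expect the trade-off~\eqref{eq:tradeoff} between degree and number of patterns to be optimal up to logarithms, as it is for sparse CSPs~\cite{RRS,KMOW}. Reaching polynomial degree would require a more economical version of Lemma~\ref{lem:transfer}, whose proof multiplies the degree in the data by a power of $\log n$ at each level. On the other hand, that lemma uses nothing about perceptrons. It applies to any planted Gaussian model for which its two-sided hypotheses can be verified.

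\appendix

\section{Comparison of the planted and null norms}
\label{app:compare}

I prove Lemma~\ref{lem:compare}. Conditionally on $(W,X_\perp)$, whose law is the same in the two ensembles, the gaps are independent. Their law is $\gamma$ in the null ensemble and $\nu_\mu=\varphi_\mu\gamma$ in the planted one.

Let $\tau_\mu(y)=\sum_\beta c_{\mu\beta}y^\beta$. This power series converges near the origin, and $\tau_\mu(0)=1$. Define the Appell polynomials
\[
P^\mu_\beta=\tau_\mu(\partial)^{-1}\He_\beta .
\]
They have leading term $z^\beta$, so they are linearly independent, and $P^\mu_0=1$. As in~\eqref{eq:Tmean}, $\E_{\nu_\mu}P^\mu_\beta=\E_\gamma\He_\beta=0$ for $\beta\ne0$. Expanding $F=Tf$ in the gaps, we have
\[
F=\sum_{\bm\beta}F_{\bm\beta}(W,X_\perp)\prod_\mu\He_{\beta_\mu}(z^\mu),\qquad
f=\sum_{\bm\beta}F_{\bm\beta}(W,X_\perp)\prod_\mu P^\mu_{\beta_\mu}(z^\mu).
\]
Let $F^{(r)}$ and $f^{(r)}$ be the parts with $|\bm\beta|=r$; they vanish for $r>d$. Call $\{\mu:\beta_\mu\ne0\}$ the support of $\bm\beta$. Terms with different supports are conditionally orthogonal, in the first sum under the null law and in the second under the planted law.

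\paragraph{Terms with $r\le D$.} Fix a support, which has at most $D$ elements. The two conditional squared norms are quadratic forms in a bounded number of coefficients $F_{\bm\beta}$. Both are positive definite, since each $\nu_\mu$ is absolutely continuous, and they range over a fixed finite list. Summing over the supports gives
\begin{equation}
c\,\|F^{(\le D)}\|\le\|f^{(\le D)}\|_\pl\le C\,\|F^{(\le D)}\| .
\label{eq:lowpart}
\end{equation}

\paragraph{Terms with $r>D$.} By Cauchy's estimates, the Taylor coefficients $a_{\beta'}$ of $1/\tau_\mu$ satisfy $|a_{\beta'}|\le C^{|\beta'|}$. Since
\[
P^\mu_\beta=\sum_{\beta'\le\beta}a_{\beta'}\frac{\beta!}{(\beta-\beta')!}\He_{\beta-\beta'},
\]
we get $\E_\gamma(P^\mu_\beta)^2\le(Cd)^{|\beta|}\beta!$ for $0<|\beta|\le d$. By the Cauchy--Schwarz inequality and hypercontractivity,
\[
\E_{\nu_\mu}(P^\mu_\beta)^2\le(\E_\gamma\varphi_\mu^2)^{1/2}\,3^{|\beta|}\,\E_\gamma(P^\mu_\beta)^2\le(C'd)^{|\beta|}\beta! .
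\]
A given support carries at most $2^{(k+1)r}$ multi-indices of degree $r$. Using the Cauchy--Schwarz inequality within each support, and orthogonality between supports, we find
\[
\|f^{(r)}\|_\pl\le(Cd)^{r/2}\|F^{(r)}\| .
\]
Next, $\bm\beta!\,F_{\bm\beta}=\E[\nabla^{\bm\beta}F\mid W,X_\perp]$. Therefore, by~\eqref{eq:iterated} and~\eqref{eq:dominate},
\[
\|F^{(r)}\|^2\le\sum_{|\bm\beta|=r}\|\nabla^{\bm\beta}F\|^2\le\omega^{2r}\|F\|_*^2\le4\omega^{2r}n^{D/2}\|F\|^2 .
\]
As $\omega=n^{-1/4+o(1)}$ and $d=n^{o(1)}$, it follows that
\[
\sum_{r>D}\bigl(\|F^{(r)}\|+\|f^{(r)}\|_\pl\bigr)\le n^{-1/4+o(1)}\|F\| .
\]
Together with~\eqref{eq:lowpart}, this proves the lemma. \qed

\section{Construction of the refutation}
\label{app:upper}

I prove Theorem~\ref{thm:upper}. The plain average of the $g(z^\mu)$ cannot work for $p\ll n^m$, because it can be dominated by a single pattern aligned with $W$. I damp such patterns with a sum of squares. For a $k\times n$ matrix $X$, let $P$ be the projector on its row space, and put
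\[
\sigma_X(W)=\mathbf 1\{\|X\|^2\le4n\}\,|(I-P)W|^{2\ell},
\]
where $\|X\|$ is the operator norm.

For unit $W$ we have $0\le\sigma_X\le1$, and $\E(1-\sigma_X)\le\ell k/n+o(1)$ because $\E|PW|^2=k/n$. Let $\E_\gamma g=-3a$, with $a>0$. By the Cauchy--Schwarz inequality, if $\ell\le cn$ with $c$ small and $n$ is large, then
\begin{equation}
\E[\sigma_X(W)\,g(XW)]\le-2a\qquad(|W|=1).
\label{eq:negative}
\end{equation}

Consider the vector $\psi(W)=\bigoplus_{j=0}^mW^{\otimes(\ell+j)}$ in the space $\mathcal S=\bigoplus_{j=0}^m\mathrm{Sym}^{\ell+j}(\R^n)$. This space satisfies $\log\dim\mathcal S\le C\ell\log(en/\ell)$. On $\mathcal S$, define the linear map
\[
U_X=\mathbf 1\{\|X\|^2\le4n\}\ \bigoplus_{j=0}^m X^{\otimes j}\otimes(I-P)^{\otimes\ell}.
\]
There are $\binom{\ell+j}j$ ways to place $j$ factors $P$ among $\ell$ factors $I-P$. The resulting projections are mutually orthogonal, and their images of a symmetric tensor have equal norms. Since $X=XP$, it follows that
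\[
\|U_X\|^2\le\max_{j\le m}\,(4n)^j\binom{\ell+j}j^{-1}\le b:=C(n/\ell)^m .
\]

Write $g(z)$ as the quadratic form of a fixed symmetric matrix $\Gamma$, evaluated at $\bigoplus_{j\le m}z^{\otimes j}$. Put
\[
K_X=U_X^T(\Gamma\otimes I)U_X,\qquad\Phi=\E[U_X^TU_X].
\]
Then $\psi^TK_X\psi=\sigma_X(W)g(XW)$. On the unit sphere,
\begin{equation}
\psi^T(I+\Phi)\psi\le m+1+\sum_{j\le m}\E_\gamma|z|^{2j}=:C_0 .
\label{eq:C0}
\end{equation}

Let $J=(I+\Phi)^{-1/2}$ and $Y_X=JK_XJ$. Since $J^2\preceq I$,
\[
\|Y_X\|\le\|\Gamma\|\,b,\qquad\E Y_X^2\preceq\|\Gamma\|^2b\,J\Phi J\preceq\|\Gamma\|^2b\,I .
\]
I use the matrix Bernstein inequality~\cite{Tropp}. For $p$ independent centred symmetric matrices of size $N$, with norms at most $b_1$ and second moments of norm at most $b_2$, the average has norm at least $\eta$ with probability at most
\[
2N\exp\Bigl(-\frac{p\eta^2}{2b_2+2b_1\eta/3}\Bigr).
\]
Apply it to the matrices $Y_{X^\mu}-\E Y_X$, with $\eta=a/C_0$ and $b_1,b_2=O(b)$. Under~\eqref{eq:tradeoff} the failure probability is at most $\exp(-\ell\log(en/\ell))\le1/n$. Outside this event,
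\[
\Delta:=\E K_X+\eta(I+\Phi)-\frac1p\sum_\mu K_{X^\mu}\succeq0 .
\]
Hence $\psi^T\Delta\psi$ is a sum of squares of degree at most $2\ell+2m$, and
\[
\frac1p\sum_\mu\sigma_{X^\mu}(W)\,g(z^\mu)+\psi^T\Delta\psi=\psi^T\bigl(\E K_X+\eta(I+\Phi)\bigr)\psi .
\]
The right-hand side is invariant under rotations of $W$, so it is constant on the unit sphere. By~\eqref{eq:negative} and~\eqref{eq:C0}, this constant is at most $-a$. Dividing by its absolute value gives~\eqref{eq:refutation}. \qed

\end{document}
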